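\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\re}{\mathop{\rm Re}}
\newcommand{\diag}{\mathop{\rm diag}}

\begin{document}
\title{An Exact Secant Criterion for Interconnections\\ without Incoherent Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The secant condition characterizes diagonal stability of a single negative feedback loop, and has been extended to cactus graphs, where loops have no edge in common. We give a necessary and sufficient secant condition for every matrix with negative diagonal whose signed graph has no incoherent cycle, meaning that every negative cycle is directed. In this class loops of different lengths may share edges, and we prove that diagonal stability coincides with robust $D$-stability. We then show that no other strongly connected graph has this coincidence on all of its subdivisions. In the same sense, we determine by excluded minors when a frequency-domain test and a cycle test are equivalent to diagonal stability. As an application we find the least shortage of passivity that weighted sums of storage functions can certify for a positive series-parallel network.
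\end{abstract}

\subsection*{Main Result}
Our starting point is a theorem of Arcak \cite{A05,AS06}: the matrix of one negative feedback loop with gains $\gamma_1,\dots,\gamma_n$ is diagonally stable if and only if the secant condition of \cite{TO} holds,
\begin{equation}\label{secant}
\gamma_1\cdots\gamma_n<\sec(\pi/n)^n .
\end{equation}
Theorem \ref{main} extends this equivalence to overlapping loops, and Theorem \ref{converse} identifies the limits of the extension. Two corollaries treat networks of passive systems.

A real matrix $A$ is {\it diagonally stable} if $DA+A^TD<0$ for some diagonal $D>0$. It is {\it $D$-stable} if $T^{-1}A$ is Hurwitz for every diagonal $T>0$, and {\it robustly $D$-stable} if all nearby matrices are $D$-stable \cite{Abed}. These properties are unaffected by positive row scalings, so we normalize a matrix with negative diagonal to
\begin{equation}\label{A}
A=-I+E,\qquad E_{ii}=0,\quad i=1,\dots,n .
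\end{equation}
The graph $G(A)$ has an edge $e:j\to i$, with gain $w_e=|E_{ij}|$ and sign $\sigma_e={\rm sign}\,E_{ij}$, whenever $E_{ij}\ne0$. A {\it cycle} is a simple cycle of the underlying multigraph. Thus directions are ignored, and two edges with the same ends form a cycle. The sign of a path or cycle is the product of its edge signs. A cycle is {\it incoherent} if it is negative and not directed. The basic example is an incoherent feedforward loop: two directed paths of opposite signs from one vertex to another.

To state the criterion, attach to each edge the function $w_e\cos\theta$, $\theta\in[0,\pi]$, and consider two reductions. We write $x_+=\max\{x,0\}$.
\begin{itemize}
\item[(S)] If $u\to v$ and $v\to u'$, $u\neq u'$, are the only edges at $v$, and have functions $g$ and $h$, replace them and $v$ by one edge $u\to u'$. It has the product of their signs and the function
$$(g*h)(\theta)=\max_{0\le\xi\le\theta}\,g(\xi)_+\,h(\theta-\xi)_+ .$$
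\item[(P)] Merge two edges that have the same tail, head and sign, and add their functions.
\end{itemize}
A {\it series-parallel loop} is a graph that these steps reduce to a negative directed cycle with two edges. If $g$ and $h$ are the last two functions, its {\it secant gain} is
$$\Gamma=(g*h)(\pi).$$
Any such sequence of reductions may be used. For a graph with no negative cycle we let $\Gamma$ be the spectral radius of the matrix of gains. We count bridges and isolated vertices among the biconnected components of a graph.

\begin{theorem}\label{main}
Let $A$ be as in (\ref{A}), and suppose $G(A)$ has no incoherent cycle. Then each biconnected component $B$ of $G(A)$ either has no negative cycle or is a series-parallel loop, and the following are equivalent:
\begin{itemize}
\item[(i)] $A$ is diagonally stable.
\item[(ii)] $A$ is robustly $D$-stable.
\item[(iii)] There exist $a_i^B>0$, $i\in B$, with $\sum_{B\ni i}a_i^B=1$ for every $i$, such that each component $B$ has $\Gamma<1$ after the gains of its edges entering $i$ are divided by $a_i^B$.
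\end{itemize}
In particular, a matrix (\ref{A}) whose graph is a series-parallel loop is diagonally stable if and only if $\Gamma<1$. \hfill $\Box$
\end{theorem}

We defer the proof to Appendix A. The closest earlier result is Arcak's criterion for cactus graphs \cite{A11}, in which two directed cycles meet in at most one vertex. It is the case of (iii) where every component is a directed cycle, and the idea of sharing the diagonal entries among components comes from there. Theorem \ref{main} also contains the classical case of Metzler matrices, the single cycles of \cite{A05,Wim} with real entries, and the branched pathway of \cite[Lemma 2]{AS08}. The recent frequency-domain criteria in \cite{Pates,YCQ} likewise concern cycles and cacti. For general matrices (ii) does not imply (i) \cite{Hart}.
\smallskip

Because $\log\cos$ is concave, a directed path with $m\ge2$ edges reduces to $\cos(\theta/m)^m$ times the product of its gains. For one loop, $\Gamma<1$ is therefore (\ref{secant}). Next suppose that $G(A)$ consists of negative directed cycles that share a path of $m\ge2$ edges and are otherwise disjoint. If the $k$th cycle has $n_k$ further edges and gain product $\Lambda_k$, the exact condition is
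\begin{equation}\label{theta}
\max_{0\le\theta\le\pi}\ \cos\Big(\frac{\pi-\theta}{m}\Big)^m\sum_k\Lambda_k\cos\Big(\frac{\theta}{n_k}\Big)^{n_k}<1 .
\end{equation}
As an example, consider a chain whose end product inhibits the first two stages:
$$
A=\left[\begin{array}{rrrr}-1&0&0&-\beta\\ 1&-1&0&-\alpha\\ 0&1&-1&0\\ 0&0&1&-1\end{array}\right],\qquad \alpha,\beta>0 .
$$
With $x=(1-\cos\theta)/2$, the function in (\ref{theta}) is $x(\alpha+\beta-(2\alpha+\beta)x)$. Hence $A$ is diagonally stable if and only if
$$(\alpha+\beta)^2<8\alpha+4\beta ,$$
which joins the secant bounds $\alpha<8$ and $\beta<4$ of the two loops. At the boundary point $\alpha=\beta=3$ the matrix $A$ is still Hurwitz, but $T^{-1}A$ has eigenvalues $\pm\ii$ for $T=\sqrt2\,\diag(\frac12,1,1,1)$. So, in contrast to a single loop, the worst time constants are unequal.
\smallskip

Now let systems $H_1,\dots,H_n$ be interconnected by $u=Ky$, with $K_{ii}=0$, and let $H_i$ be output feedback passive (OFP) with a $C^1$ storage function $V_i$:
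\begin{equation}\label{ofp}
\dot V_i\le-y_i^2+\gamma_iu_iy_i,\qquad\gamma_i>0 .
\end{equation}
With $E=\diag(\gamma_i)K$, the function $V=\sum_id_iV_i$ satisfies $\dot V\le y^TDAy$. The first claim below thus follows from Theorem \ref{main}. The second follows from the proof of (ii)$\Rightarrow$(i), which perturbs only the diagonal of $A$.

\begin{corollary}\label{net}
Suppose $G(A)$ has no incoherent cycle. If (iii) holds, there are $d_i>0$ and $\epsilon>0$ such that $\dot V\le-\epsilon|y|^2$. If (iii) fails, the interconnection is unstable for some linear systems $H_i(s)=\tilde\gamma_i/(\tau_is+1)$, with $\tau_i>0$ and with $\tilde\gamma_i$ as close to $\gamma_i$ as we wish. \hfill $\Box$
\end{corollary}

\subsection*{A Converse Theorem}
We next ask how much of Theorem \ref{main} survives in the presence of incoherent cycles. Besides robust $D$-stability we examine two tests. The first is the frequency-domain test for linear OFP systems, a structured singular value condition \cite{PD}:
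\begin{itemize}
\item[(F)] $\det(I-HE)\ne0$ for every complex diagonal $H$ with $|h_i|^2\le\re h_i$ for all $i$.
\end{itemize}
The second keeps the fact behind (\ref{secant}), that the angles around a negative cycle add up to at least $\pi$ \cite{Son}. Assign an angle $\theta_e\in[0,\pi]$ to each edge. Call $\theta$ {\it admissible} if $\sum_{e\in C}\theta_e\ge\pi$ for every negative cycle $C$. Call it {\it critical} if some vector $r\ge0$, $r\ne0$, satisfies
\begin{equation}\label{crit}
r_i\le\Big(\sum_{e:j\to i}w_e\cos(\theta_e)\,r_j\Big)_+,\qquad i=1,\dots,n .
\end{equation}
The cycle test is:
\begin{itemize}
\item[(C)] No admissible $\theta$ is critical.
\end{itemize}
For every matrix (\ref{A}), condition (C) implies diagonal stability, which implies both (F) and robust $D$-stability; see Appendix A.

The theorem of \cite{A05} covers loops of all lengths at once. In the same spirit, for a signed digraph $G$ we let $\mathcal A(G)$ be the set of matrices (\ref{A}) whose graph is a {\it subdivision} of $G$: each edge is replaced by a directed path with the same sign and at least one edge. A {\it minor} of $G$ is formed by ignoring directions, deleting edges and vertices, contracting positive edges, and {\it switching}, that is, reversing the signs of all edges at a vertex. The {\it odd-$K_4$} is $K_4$ with all edges negative. The {\it odd-$K_3^2$} has three vertices, with a positive and a negative edge between each pair.

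\begin{theorem}\label{converse}
Let $G$ be a strongly connected signed digraph with at least two vertices and no self-loops. Throughout $\mathcal A(G)$, diagonal stability is equivalent to
\begin{itemize}
\item[(a)] robust $D$-stability, if and only if $G$ has no incoherent cycle;
\item[(b)] condition (F), if and only if $G$ has neither an odd-$K_4$ nor an odd-$K_3^2$ minor;
\item[(c)] condition (C), if and only if $G$ has no odd-$K_4$ minor. \hfill $\Box$
\end{itemize}
\end{theorem}

Appendix B contains the proof. The ``if'' parts of (b) and (c) rest on Tanigawa's matrix completion theorem \cite{Tan}. Part (b) applies, for instance, whenever one vertex meets all negative cycles, since this property passes to minors and both excluded graphs lack it. The ``only if'' parts produce a counterexample on some subdivision of $G$. They do not classify sign patterns of a fixed size.

\subsection*{The Shortage of Passivity in a Series-Parallel Network}
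Consider OFP systems (\ref{ofp}) driven by an external input $y_0=u$ through $u_i=\sum_{j=0}^nK_{ij}y_j$, with $K_{ij}\ge0$ and $K_{ii}=0$. Their graph has vertices $0,\dots,n$ and edge gains $\gamma_iK_{ij}$.

\begin{corollary}\label{short}
Suppose that (S) and (P) reduce this graph to one edge $0\to n$ with function $g$, and let
$$\delta^*=\max_{0\le\theta\le\pi}g(\theta)_+(-\cos\theta)_+ .$$
For $\delta>0$ with $\delta\neq\delta^*$, there exist $d_i>0$ and $\epsilon>0$ such that
\begin{equation}\label{ifp}
\sum_{i=1}^nd_i(-y_i^2+\gamma_iu_iy_i)\le-\epsilon|y|^2+\delta u^2+uy_n\quad\mbox{for all }u,y
\end{equation}
if and only if $\delta>\delta^*$. \hfill $\Box$
\end{corollary}

The left side of (\ref{ifp}) bounds $\dot V$, so $\delta^*$ is the infimal feedforward gain with which weighted storage functions certify passivity of the network. For a cascade, $\delta^*=\gamma_1\cdots\gamma_n\cos(\pi/(n+1))^{n+1}$, the bound in \cite[Corollary 3]{A05}.
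\medskip

\noindent{\bf Proof of Corollary \ref{short}:} As in \cite{A05}, we add a negative edge $n\to0$ with gain $1/\delta$ and call the resulting matrix $A_\delta$. Its graph is a series-parallel loop with $\Gamma=\delta^*/\delta$. For $D=\diag(\delta,d_1,\dots,d_n)$, the quadratic form of $DA_\delta$ is the left side of (\ref{ifp}) minus $\delta u^2+uy_n$. If $\delta>\delta^*$, Theorem \ref{main} gives a $D$ that makes it negative definite, and we rescale $D$ to have first entry $\delta$. Conversely, (\ref{ifp}) makes $A_{\delta'}$ diagonally stable for all $\delta'>\delta$, whence $\delta\ge\delta^*$. \hfill $\Box$

\subsection*{APPENDIX A: Proof of Theorem \ref{main}}
Call $\theta$ {\it realizable in $\RR^k$} if there are unit vectors $p_i\in\RR^k$ with $\angle(p_i,\sigma_ep_j)\le\theta_e$ for every edge $e:j\to i$, and {\it realizable} if this holds for some $k$. Realizable vectors are admissible, by the triangle inequality on the sphere. Switching affects neither notion. Decreasing the angles preserves criticality.

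The first lemma restates the theorem of Barker, Berman and Plemmons \cite{BBP}: $A$ fails to be diagonally stable if and only if some nonzero positive semidefinite $X$ has $(AX)_{ii}\ge0$ for all $i$. A related form is in \cite{Kra}.

\begin{lemma}\label{dual}
A matrix (\ref{A}) fails to be diagonally stable if and only if some realizable $\theta$ is critical. It fails (F) if and only if some $\theta$ realizable in $\RR^2$ is critical.
\end{lemma}

\noindent{\bf Proof:} Write $X$ as the Gram matrix of vectors $r_ip_i$, with $r_i\ge0$ and $|p_i|=1$, and put $\theta_e=\angle(p_i,\sigma_ep_j)$. Then
$$(AX)_{ii}=r_i\Big(-r_i+\sum_{e:j\to i}w_e\cos(\theta_e)r_j\Big),$$
which is nonnegative for all $i$ exactly when (\ref{crit}) holds.

Next, $y\in\mathbb C^n$ satisfies $y=HEy$ for some $H$ as in (F) if and only if $|y_i|^2\le\re(\bar y_i(Ey)_i)$ for all $i$. For the ``if'' part take $h_i=y_i/(Ey)_i$, or $h_i=0$ when $y_i=0$. With $y_i=r_ip_i$ and $\mathbb C=\RR^2$, these inequalities are again (\ref{crit}). \hfill $\Box$
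\medskip

The next lemma shows that, without incoherent cycles, admissible angles can be replaced by phase lags of one sign. The integer labelling in its proof is related to Gerards' orientation theorem \cite{Ger}. For integers $z_e$ and phases $\phi\in\RR^n$ we write
$$\ell_e(\phi)=\pi z_e+\phi_j-\phi_i,\qquad e:j\to i .$$

\begin{lemma}\label{lag}
A signed digraph without self-loops or incoherent cycles has integers $z_e$, with $(-1)^{z_e}=\sigma_e$, such that:
\begin{itemize}
\item[1.] For every $\phi$, the $\ell_e(\phi)$ add up to $\pi$ on each negative cycle.
\item[2.] For every admissible $\theta$ there is a $\phi$ with $0\le\ell_e(\phi)\le\theta_e$ for all $e$. If $\theta\equiv\pi/2$, we can take every $\phi_i$ in $\frac\pi2\mathbb Z$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof:} For a cycle $C$ with a chosen sense of traversal, let $C^+$ and $C^-$ be its forward and backward edges, and let $z(C)=\sum_{C^+}z_e-\sum_{C^-}z_e$. Put $\omega(C)=0$ if $C$ is positive. A negative cycle is directed; put $\omega(C)=1$ if it is traversed forward and $\omega(C)=-1$ otherwise.

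For three internally disjoint paths $P_1,P_2,P_3$ with the same ends,
\begin{equation}\label{add}
\omega(P_1-P_2)+\omega(P_2-P_3)+\omega(P_3-P_1)=0 .
\end{equation}
This is clear if the paths have equal signs. Otherwise one of them, say $P_3$, differs in sign from the other two. Then $\omega(P_1-P_2)=0$, and $\omega(P_1-P_3)=\omega(P_2-P_3)$ because both values are determined by the direction of $P_3$.

Fix a spanning forest, and on it choose $z_e\in\{0,1\}$ with the required parity. For each other edge choose $z_e$ so that $z=\omega$ on its fundamental cycle. This $z_e$ has the required parity, since $\omega(C)$ is odd exactly when $C$ is negative.

We claim that $z(C)=\omega(C)$ for all $C$, by induction on the number of non-forest edges of $C$. If there are at least two, deleting them cuts $C$ into pieces. A shortest forest path between two different pieces is internally disjoint from $C$. It splits $C$ into two cycles with fewer non-forest edges, and (\ref{add}) completes the induction. Statement 1 follows.

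Statement 2 is the system of difference constraints
$$\phi_i-\phi_j\le\pi z_e,\qquad\phi_j-\phi_i\le\theta_e-\pi z_e .$$
Such a system is solved by shortest-path distances if the right sides have a nonnegative sum around every cycle of constraints. Here this requires $\theta_e\ge0$ and $\pi z(C)\le\sum_{C^+}\theta_e$ for all $C$. The latter is trivial if $z(C)\le0$, and is admissibility if $z(C)=1$. For $\theta\equiv\pi/2$, which is admissible, all distances are multiples of $\pi/2$. \hfill $\Box$
\medskip

\noindent{\bf Equivalence of (i) and (ii).} The inequality $DA+A^TD<0$ persists under small perturbations of $A$, and $DT$ is a Lyapunov matrix for $T^{-1}A$. So (i) implies (ii), for any graph.

Suppose (ii) holds and (i) fails. The negative of a $D$-stable matrix has nonnegative principal minors \cite{Joh}. Applying this to $A+\epsilon I$ shows that $-A$ is a $P$-matrix, that is, its principal minors are positive. Define
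$$M(\phi)=-\big[A_{ij}\cos(\phi_i-\phi_j)\big].$$
Its diagonal entries are $1$, and its entry for the edge $e$ is $-w_e\cos\ell_e(\phi)$. Say that $M$ {\it reverses} $r$ if $r\ge0$, $r\ne0$ and $r_i(Mr)_i\le0$ for all $i$.

Lemmas \ref{dual} and \ref{lag} give $\phi^1$ such that $\ell(\phi^1)$ has entries in $[0,\pi]$ and is critical. Thus $M(\phi^1)$ reverses a vector. Let $\phi^0$ be given by Lemma \ref{lag} for $\theta\equiv\pi/2$, and sort the vertices by the parity of $2\phi_i^0/\pi$. Then $M(\phi^0)$ is block diagonal, and each block is similar, through a diagonal matrix of signs, to a principal submatrix of $-A$. It is therefore a $P$-matrix and reverses no vector \cite{FP}.

Put $\phi^t=(1-t)\phi^0+t\phi^1$, so that $0\le\ell_e(\phi^t)\le\pi$ for $t\in[0,1]$. By compactness there is a least $t_*>0$ for which $M=M(\phi^{t_*})$ reverses some $r$. Choose $r$ with minimal support $S$. A subscript $S$ will denote restriction to $S$. We show that
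\begin{equation}\label{null}
M_Sr_S=0 ,
\end{equation}
using a standard property of strictly semimonotone matrices (cf.\ \cite{Cot}).

For $t<t_*$, Nash's theorem on symmetric games \cite{Nash} gives a probability vector $x^t$ on $S$ such that $M(\phi^t)_Sx^t$ attains its smallest entry at every index in the support of $x^t$. That entry is positive, because $x^t$ is not reversed. A limit point $x$ as $t\uparrow t_*$ therefore satisfies $M_Sx\ge0$. Let $\lambda>0$ be maximal with $r_S-\lambda x\ge0$. This vector has smaller support than $r$, and $M_S(r_S-\lambda x)\le0$, so it vanishes by minimality. Hence $M_Sr_S$ is both nonnegative and nonpositive, proving (\ref{null}).

Set $\phi=\phi^{t_*}$ and $y_i=r_ie^{\ii\phi_i}$. For $i\in S$, (\ref{null}) gives
$$
(Ay)_i=e^{\ii\phi_i}\Big(-r_i+\sum_{e:j\to i}w_er_je^{\ii\ell_e(\phi)}\Big)=\ii\tau_iy_i,\qquad
\tau_i=\frac1{r_i}\sum_{e:j\to i}w_er_j\sin\ell_e(\phi)\ge0 .
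$$
Let $T=\diag(\tau_i)$, with $\tau_i=0$ off $S$. Fix any $\delta>0$ and put $A'=A+\delta T$. The polynomial $q(s)=\det(sT_S-A'_S)$ vanishes at $s=\delta+\ii$. It is not identically zero, since $q(\delta)=\det(-A_S)>0$.

Let $T_\epsilon$ have diagonal entries $\tau_i+\epsilon$ on $S$ and $1/\epsilon$ elsewhere. As $\epsilon\downarrow0$,
$$\epsilon^{n-|S|}\det(sT_\epsilon-A')\longrightarrow s^{n-|S|}q(s)$$
locally uniformly. By Hurwitz's theorem, $T_\epsilon^{-1}A'$ has an eigenvalue with positive real part for small $\epsilon$. As $\delta$ is arbitrarily small, this contradicts (ii).
\medskip

\noindent{\bf Structure of the components.} The next lemma is an analogue, for signed feedback graphs, of Duffin's characterization of series-parallel networks \cite{Duf}. Its converse also holds, since undoing (S) or (P) preserves 2-connectedness and creates no incoherent cycle. That converse gives the last sentence of Theorem \ref{main}.

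\begin{lemma}\label{sp}
A 2-connected signed digraph with a negative cycle and no incoherent cycle is a series-parallel loop.
\end{lemma}

\noindent{\bf Proof:} The claim is clear for two edges, and (S) and (P) preserve the hypotheses. It suffices to show that one of them applies when there are at least three edges.

An edge outside a negative cycle $C$ lies on a path that meets $C$ only in its two ends. One of the two new cycles is negative. So every edge lies on a negative, hence directed, cycle. In particular (S) applies at any vertex of degree two, and we may assume that all degrees are at least three.

For a negative cycle $C$, the vector equal to $\pi/|C|$ on $C$ and to $\pi$ elsewhere is admissible. Lemma \ref{lag} gives nonnegative lags that equal $\pi/|C|$ on $C$. Averaging over $C$ gives $\ell=\ell(\phi)$ with every $\ell_e>0$.

Consider triples of internally disjoint directed paths, $P$ and $Q$ from $u$ to $v$ and $W$ from $v$ to $u$, such that $P\cup W$ and $Q\cup W$ are negative. The construction in the second paragraph yields such a triple. The sums of $\ell$ along $P$ and $Q$ are equal; choose the triple that minimizes this sum. We claim that $P$ and $Q$ are single edges, so that (P) applies.

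Suppose instead that $Q$, say, has an interior vertex $x$. By 2-connectedness, a third edge at $x$ starts a path $R$ that ends at a vertex $x'\neq x$ of $P\cup Q\cup W$ and is otherwise disjoint from it. The cycle $P\cup Q$ is positive. Any cycle that uses both of its edges at $u$, or both at $v$, is not directed and so is positive too.

First let $x'$ be interior to $W$. The cycle $R\cup W[x',u]\cup P\cup Q[x,v]$ is positive, and hence so is $R\cup W[x',u]\cup Q[u,x]$. Symmetrically, $R\cup W[v,x']\cup Q[x,v]$ is positive. Multiplying the last two signs shows that $Q\cup W$ is positive, a contradiction.

Thus $x'\in P\cup Q$. One of the two arcs of $P\cup Q$ between $x$ and $x'$ has $u$ or $v$ in its interior, so $R$ has the same sign as both arcs. If $x'$ is interior to $P$, the cycles
$$W\cup Q[u,x]\cup R\cup P[x',v]\quad\mbox{and}\quad W\cup P[u,x']\cup R\cup Q[x,v]$$
are both negative. They force opposite directions on $R$, which is impossible.

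Finally let $x'\in Q$, and let $Q'$ be the part of $Q$ between $x$ and $x'$. Replacing $Q'$ by $R$ in $Q\cup W$ gives a negative, hence directed, cycle. Then $R$, $Q'$ and the rest of $Q\cup W$ form a triple with a smaller sum, again a contradiction. \hfill $\Box$
\medskip

\noindent{\bf Equivalence of (i) and (iii).} Let $A_B=E_B-\diag(a_i^B)$, where $E_B$ is the principal submatrix of $E$ on $B$. We first check that $A$ is diagonally stable if and only if the $a_i^B$ can be chosen to make every $A_B$ diagonally stable.

Given certificates $D_B$, rescale them to agree at cut vertices, which is possible because the components are arranged in a forest. Then $y^TDAy=\sum_By_B^TD_BA_By_B$ is negative definite.

Conversely, let $D$ certify $A$, and let a cut vertex $h$ separate the graph into two parts. Write $-y^TDAy=d_ha_hy_h^2+q_1+q_2$, where $a_h=-A_{hh}$ and $q_k$ collects the remaining terms of the $k$th part. Let $-\lambda_k\le0$ be the minimum of $q_k$ subject to $y_h=1$. Then $\lambda_1+\lambda_2<d_ha_h$. So we can write $a_h=a^1+a^2$ with $d_ha^k>\lambda_k$, which makes both parts diagonally stable. Repeating this at all cut vertices gives the $a_i^B$.

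After row scaling, it remains to show that a single component is diagonally stable if and only if $\Gamma<1$. If it has no negative cycle, switching makes all edges positive, so $\theta=0$ is realizable. By Lemma \ref{dual}, diagonal stability fails exactly when $\theta=0$ is critical. By the Perron--Frobenius theorem this means $\Gamma\ge1$.

For a series-parallel loop, every edge function $g_e$ that arises is continuous and nonincreasing. At any stage of the reduction, call $(p,r)$ an {\it obstruction} if the $p_i$ are unit vectors in some $\RR^k$, $k\ge2$, if $0\ne r\ge0$, and if
$$r_i\le\Big(\sum_{e:j\to i}g_e\big(\angle(p_i,\sigma_ep_j)\big)r_j\Big)_+\quad\mbox{for all }i .$$
By Lemma \ref{dual}, the original graph has an obstruction if and only if (i) fails. Step (P) does not change these inequalities.

For step (S), switch so that the two edges are positive. Given an obstruction before the step, let $\xi$ and $\zeta$ be their angles and let $\theta=\angle(p_u,p_{u'})\le\xi+\zeta$. Then $r_v\le g(\xi)_+r_u$, and monotonicity gives
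$$h(\zeta)r_v\le g(\xi)_+h(\zeta)_+r_u\le(g*h)(\theta)\,r_u .$$
Since $r_v>0$ implies $r_u>0$, deleting $v$ leaves an obstruction.

Conversely, given an obstruction after the step, let $\xi$ attain $(g*h)(\theta)$. Place $p_v$ on a shortest arc from $p_u$ to $p_{u'}$, at angle $\xi$ from $p_u$. Put $r_v=g(\xi)r_u$ if $(g*h)(\theta)>0$, and $r_v=0$ otherwise. This is an obstruction before the step.

In the final cycle the two angles are $\theta$ and $\pi-\theta$. An obstruction exists there if and only if $g(\theta)_+h(\pi-\theta)_+\ge1$ for some $\theta$, that is, $\Gamma\ge1$. \hfill $\Box$

\subsection*{APPENDIX B: Proof of Theorem \ref{converse}}
\noindent{\bf The ``if'' parts.} Subdivision creates no incoherent cycle, so (a) follows from Theorem \ref{main}. Nor does it create either excluded minor, because both have minimum degree at least three. In our terminology, Tanigawa \cite[Theorem 3.2 and Section 1]{Tan} proves the following. In a signed graph with no odd-$K_4$ minor, every admissible $\theta$ is realizable. If there is also no odd-$K_3^2$ minor, every realizable $\theta$ is realizable in $\RR^2$. Together with Lemma \ref{dual}, these statements give (c) and (b).
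\medskip

\noindent{\bf The ``only if'' parts.} We construct long subdivisions on which criticality is governed by a prescribed energy $Q(\theta)=\sum_ec_e\theta_e^2$. An angle vector on $G$ is {\it spread} to a subdivision by dividing $\theta_e$ equally along the path of $e$. An angle vector on the subdivision is {\it collapsed} to $G$ by adding along each path and truncating at $\pi$. Both operations preserve admissibility, and realizability in $\RR^k$ for $k\ge2$.

\begin{lemma}\label{energy}
Let $G$ be as in Theorem \ref{converse}, and let $c_e>0$, $0\le\kappa_1<\kappa_2$ and $0<\eta<\pi/2$. There is an $A\in\mathcal A(G)$ such that:
\begin{itemize}
\item[1.] If $Q(\theta)\le\kappa_1$, then the spread of $\theta$ is critical for $A$.
\item[2.] Every critical vector for $A$ has all entries below $\eta$, and its collapse $\theta$ has $Q(\theta)<\kappa_2$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof:} By strong connectivity there is a circulation $f_e>0$ with $\sum_ef_e=1$. Let $F_i$ be the flow into vertex $i$. For $x\ge0$ indexed by the edges, let
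$$W(x)_{ij}=\sum_{e:j\to i}f_ex_e/F_i ,$$
and let $\rho(x)$ be the spectral radius of $W(x)$. The matrix $W(\mathbf 1)$ is irreducible and row stochastic, with left eigenvector $F$. Perturbing its simple eigenvalue $1$ gives
$$\rho(x)=1-\sum_ef_e(1-x_e)+O(|\mathbf 1-x|^2).$$

Put $\kappa=(\kappa_1+\kappa_2)/2$ and $\lambda=1+\kappa/(2N)$, with $N$ large. Define $A$ by replacing each edge $e:j\to i$ with a path of $n_e=\lceil Nf_e/c_e\rceil\ge2$ edges whose gains have product $\lambda f_e/F_i$. Uniformly in $\theta_e\in[0,\pi]$,
$$x_e(\theta):=\cos(\theta_e/n_e)^{n_e}=1-\frac{c_e\theta_e^2}{2Nf_e}+O(N^{-2}),$$
and therefore
\begin{equation}\label{exp}
\lambda\rho(x(\theta))=1+\frac{\kappa-Q(\theta)}{2N}+O(N^{-2}).
\end{equation}
If $Q(\theta)\le\kappa_1$, this exceeds $1$ for large $N$. Take a Perron vector of $W(x(\theta))$ and extend it along the paths with equality in (\ref{crit}). This proves statement 1.

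Now let $\tilde\theta$ be critical for $A$, with vector $r$, and let $x_e$ be the product of the numbers $(\cos\tilde\theta_{e'})_+$ over the edges $e'$ on the path of $e$. By (\ref{crit}), the restriction of $r$ to the vertices of $G$ is nonzero and satisfies $r\le\lambda W(x)r$. Thus $\lambda\rho(x)\ge1$.

An entry of $\tilde\theta$ that is at least $\eta$ would give some $x_e\le\cos\eta$. By irreducibility, $\rho(x)$ would then be bounded by a constant less than $1$ and independent of $N$. This is impossible for large $N$. So all entries are below $\eta$, and concavity of $\log\cos$ gives $x\le x(\theta)$ for the collapse $\theta$. Hence $\lambda\rho(x(\theta))\ge1$, and (\ref{exp}) yields $Q(\theta)\le\kappa+O(1/N)<\kappa_2$. \hfill $\Box$
\medskip

\noindent{\it Part (a).} Let $G$ have $m$ edges and an incoherent cycle $C$ of length $k$. Its sets $C^+$ and $C^-$ of forward and backward edges each have at most $k-1$ elements. Put $c_e=1$ on $C$ and $c_e=\epsilon$ elsewhere. Choose $\epsilon>0$ and $0<\eta<\pi/k$ so small that
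$$\kappa_1:=\frac{\pi^2}{k}+\epsilon m\pi^2<\frac{(\pi-k\eta)^2}{k-1}=:\kappa_2 ,$$
and take $A$ from Lemma \ref{energy}. The vector equal to $\pi/k$ on $C$ and to $\pi$ elsewhere is realizable in $\RR^2$ and has energy at most $\kappa_1$. So $A$ is not diagonally stable.

We claim that $\det(I-HE)\ne0$ for all diagonal $H$ with entries in the half disc
$$\mathcal H=\{h:\ |h|^2\le\re h,\ {\rm Im}\,h\le0\}.$$
Suppose $y=HEy\ne0$, and write $y_i=r_ie^{\ii\phi_i}$. For each edge $e':j\to i$ of the subdivision, define $\ell_{e'}\in[-\pi,\pi]$ by
$$e^{\ii\phi_i}=\sigma_{e'}e^{\ii(\phi_j-\ell_{e'})}.$$
If $i$ is interior to a path, then $y_i=h_iE_{ij}y_j$. Choosing the phases of zero entries successively along the path, we can therefore arrange that $\ell_{e'}\in[0,\pi/2]$ on all edges but the last of each path.

As in Lemma \ref{dual}, the vector of the $|\ell_{e'}|$ is critical. So $|\ell_{e'}|<\eta$ on the last edges, and the collapse $\theta$ has $Q(\theta)<\kappa_2$. Let $L_e\ge0$ be the sum of $\ell_{e'}$ over the path of $e$ without its last edge. Since $C$ is negative, $\sum_{C^+}L_e-\sum_{C^-}L_e$ lies within $k\eta$ of an odd multiple of $\pi$. One of the two sums is thus at least $\pi-k\eta$. So is the corresponding sum of the $\theta_e$, because $\theta_e\ge\min\{\pi,L_e\}$. The Cauchy--Schwarz inequality gives $Q(\theta)\ge\kappa_2$, a contradiction.

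Since $\mathcal H$ is compact, the claim persists when $E$ is replaced by $E+\Delta$, for any sufficiently small real $\Delta$. If $T^{-1}(A+\Delta)$ were not Hurwitz for some $T=\diag(\tau_i)>0$, it would have an eigenvalue $s$ with $\re s\ge0$ and ${\rm Im}\,s\ge0$. Then $h_i=1/(1+\tau_is)\in\mathcal H$ would make $I-H(E+\Delta)$ singular. Hence $A$ is robustly $D$-stable.
\medskip

\noindent{\it Parts (b) and (c).} Let $q_0\le q_\infty\le q_2$ be the minima of $Q$ over the compact sets of admissible vectors, realizable vectors, and vectors realizable in $\RR^2$. We first compare them on the two excluded graphs, with $c\equiv1$.

On the odd-$K_4$, the vector $\theta\equiv\pi/3$ is admissible. A realizable $\theta$ satisfies
$$\sum_e\cos\theta_e\le-\sum_{i<j}\langle p_i,p_j\rangle=2-\tfrac12\Big|\sum_ip_i\Big|^2\le2 .$$
The function $\arccos^2$ is decreasing and strictly convex. So $Q(\theta)\ge6\arccos(1/3)^2>6(\pi/3)^2$, and the first bound is attained exactly by the regular tetrahedron. Thus $q_0<q_\infty<q_2$.

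On the odd-$K_3^2$, each pair of vertices at angle $\xi$ contributes at least $\xi^2+(\pi-\xi)^2\ge\pi^2/2$. The minimum is attained exactly by three orthogonal vectors, so $q_\infty<q_2$.

Now let $G$ have one of these graphs, $J$, as a minor. After switching, $J$ is obtained by contracting a forest of positive edges and discarding all other edges not in $J$. Give weight $1$ to the edges of $J$, weight $1/\epsilon$ to the forest, and weight $\epsilon$ to the rest.

A vector of any of the three types on $J$ extends to one of the same type on $G$, with $0$ on the forest and $\pi$ on the rest. Conversely, a limit point of minimizers on $G$ as $\epsilon\downarrow0$ vanishes on the forest, and so restricts to a vector of the same type on $J$. The three minima for $G$ therefore converge to those for $J$, and the strict inequalities hold on $G$ for small $\epsilon$.

For (b), apply Lemma \ref{energy} with $\kappa_1=q_\infty$ and $\kappa_2=q_2$. Some realizable vector is critical, but none that is realizable in $\RR^2$. By Lemma \ref{dual}, $A$ satisfies (F) and is not diagonally stable.

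For (c), take $\kappa_1=q_0$ and $\kappa_2=q_\infty$. Some admissible vector is critical, but no realizable one is. So $A$ is diagonally stable and violates (C). \hfill $\Box$

\end{document}
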